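# Improper Learning from One-Pass Refutation: Memory and Sample Bounds

Claude

*Autonomous unpublished manuscript*

We refine the equivalence between distribution-specific *agnostic learning* and *refutation* [1, 2] so that it accounts for memory. Learners and their hypotheses may draw unlabelled points. From an efficient $\delta$-refuter that makes one pass over $m$ examples with $S\ge\log m$ bits, we build an efficient one-pass learner with excess error below $\delta/2$ and $O(mS)$ bits of memory, hypothesis included. Given time exponential in $S$ and any constant additional error, $O(mS/\log S)$ labelled examples suffice. For fixed $\delta<1$ and $S$ between a large multiple of $\log m$ and $m$, neither the memory nor the number of examples can in general be $o(mS/\log S)$.

## 1 Introduction

A refuter decides whether the labels of a sample are fair coins or correlate with some concept in a class. Kothari and Livni [2] showed that an efficient refuter yields an efficient agnostic learner. Nimavat [1] sharpened the threshold, matching correlation $\delta$ with excess error $\delta/2$. In both works, efficiency means polynomial time. Raz's lower bound for parities [4] shows that memory is a separate obstacle to learning, so we ask what a refuter with little memory buys.

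The reductions of [1, 2] boost a weak learner of advantage about $1/m$, which takes about $m^2$ weak hypotheses. Even if each is stored as a single state of the refuter, they occupy $m^2S$ bits. The sample bound stated in [2, Lemma 3.2] is cubic in $m$.

For one-pass refuters we prove three results.

- **Memory.** In polynomial time, $O(mS)$ bits suffice, at the threshold of [1]. With false-alarm probability $2^{-k}$, and a computability condition that is automatic for $k=O(\log n)$, this drops to $O(mS/k)$. In that form the bound has a converse, so it characterizes the memory needed for efficient agnostic learning.
- **Examples.** In time $\mathrm{poly}(n,2^S)$, and with any constant additional error, $O(mS/\log S)$ labelled examples suffice. For logarithmic-memory refuters this is a polynomial-time learner with a nearly linear number of examples.
- **Optimality.** In the range given above, some classes need $\Omega(mS/\log S)$ bits and $\Omega(mS/\log S)$ examples, even without noise and with unlimited time.

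## 2 Preliminaries

Fix a class $\mathcal C$ of functions from $X=\{\pm1\}^n$ to $\{\pm1\}$ and a distribution $\mathcal D$ on $X$. Inner products and norms are taken under $\mathcal D$. We write $\log$ for $\log_2$, and *efficient* means time $\mathrm{poly}(n)$.

An *extension* is a distribution on $X\times\{\pm1\}$ with marginal $\mathcal D$. We identify it with the function $r(x)=\mathbf E[y\mid x]$. *Noise* is the extension $r=0$, and $\mathsf{cor}^*_r=\max_{c\in\mathcal C}\langle r,c\rangle$. A randomized hypothesis is identified with its mean $h:X\to[-1,1]$. Its error is $\mathsf{err}(h)=(1-\langle r,h\rangle)/2$, and $\mathsf{err}^*$ is the least error in $\mathcal C$.

Algorithms and hypotheses may draw unlabelled points from $\mathcal D$. The predictor in [1] also draws fresh points in order to classify.

**Definition 1** *A* one-pass *algorithm with $m$ examples and $S$ bits starts in a fixed state $\sigma_0$. It computes $\sigma_t\in\{0,1\}^S$ from $t$, $\sigma_{t-1}$, the $t$-th labelled example and fresh randomness. Its output is determined by $\sigma_m$. For a learner, $\sigma_m$ describes the hypothesis, which a fixed procedure evaluates. Time bounds cover this evaluation as well.*

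**Definition 2** *An $\epsilon$-agnostic learner, on examples from any extension, outputs with probability at least $3/4$ a hypothesis of error at most $\mathsf{err}^*+\epsilon$.*

**Definition 3** *Let $0<\delta\le1$ and $k\ge3$. A $\delta$-refuter of* confidence *$k$ is a one-pass algorithm that accepts with probability at least $2/3$ when $\mathsf{cor}^*_r\ge\delta$, and with probability at most $2^{-k}$ on noise. By padding, we assume $S\ge\max(\log m,16)$. Its* cost *is $mS/k$.*

Every refuter in the sense of [1] fits this definition. Constantly many repetitions give $k=3$, and the refuter may store its whole sample. Also $k\le m+1$, because $m$ examples from any extension have likelihood ratio at most $2^m$ against noise.

Suppose the refuter is in state $\sigma$ after $t$ examples and that all remaining examples are noise. Let $\Psi_t(\sigma)$ be $2^{-k}$ plus its acceptance probability. Put
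$$\psi_{t,\sigma}(x,z)=\mathbf E[\Psi_t(\sigma_t)\mid \sigma_{t-1}=\sigma,\ \text{example } t \text{ is }(x,z)].$$
The mean of $\psi_{t,\sigma}$ under noise is $\Psi_{t-1}(\sigma)$.

**Definition 4** *The* bet *at $(t,\sigma)$ is*
$$f_{t,\sigma}(x)=\frac{\psi_{t,\sigma}(x,1)-\psi_{t,\sigma}(x,-1)}{\psi_{t,\sigma}(x,1)+\psi_{t,\sigma}(x,-1)}\in(-1,1).$$
*The refuter is* transparent *if $f_{t,\sigma}(x)$ can be estimated with expected absolute error $\eta$ in time $\mathrm{poly}(n,1/\eta)$.*

Since $\psi_{t,\sigma}\ge2^{-k}$, simulation on noise shows that every efficient refuter with $k=O(\log n)$ is transparent. Finally, we write
$$\mathsf{gain}_r(f)=\langle r,f\rangle-\tfrac14\|f\|_2^2 .$$

## 3 Main Result

**Theorem 3.1** *Let $M\ge\log n$, and let $\zeta>0$ be a constant.*

*(a) An efficient one-pass $\epsilon$-agnostic learner with $O(M)$ bits yields an efficient transparent $(2\epsilon+\zeta)$-refuter of cost $O(M)$.*

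*(b) An efficient transparent $2\epsilon$-refuter of cost $O(M)$ yields an efficient one-pass $(\epsilon-1/\mathrm{poly}(n))$-agnostic learner with $O(M)$ bits.*

*In particular, every efficient $\delta$-refuter with $m$ examples and $S$ bits yields an efficient one-pass $(\delta/2)$-agnostic learner with $O(mS)$ bits.*

**Theorem 3.2** *Suppose there is a $\delta$-refuter with $m$ examples and $S$ bits, and let $0<\zeta<1/2$.*

*(a) There is a $(\delta/2+\zeta)$-agnostic learner that uses $O\big(\frac{mS}{\log S}\log\frac1\zeta\big)$ labelled examples.*

*(b) For constant $\zeta$, there is a one-pass $(\delta/2+\zeta)$-agnostic learner with $O(mS/\log S)$ bits, provided that it and its hypothesis share a read-only tape of random coins and unlabelled points.*

*If the refuter is efficient, both learners run in time $\mathrm{poly}(n,2^S,1/\zeta)$.*

Theorem 3.1 is a consequence of the next two lemmas, and its last sentence is the case $k=3$. Ignoring memory in the lemmas gives back the equivalence of [1]. We prove them in Sections 3.1 and 3.2, and Theorem 3.2 in Section 3.3.

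**Lemma 3.3** *Let $\zeta\ge1/\mathrm{poly}(n)$. An efficient one-pass $\epsilon$-agnostic learner with $M$ bits yields an efficient transparent $(2\epsilon+\zeta)$-refuter of cost $O((M+\log n)/\zeta^2)$.*

**Lemma 3.4** *An efficient transparent $\delta$-refuter with parameters $m,S,k$ yields an efficient one-pass $\big(\frac\delta2-\frac1{200m}\big)$-agnostic learner with $O(mS/k)$ bits and $\mathrm{poly}(m)$ labelled examples.*

### 3.1 From Learning to Refutation — Proof of Lemma 3.3

We use the holdout test of [1, 2]. Run the learner on its $m_0$ examples. Then count the correct predictions of its hypothesis $h$ on $m_1=\max(m_0,\lceil32/\zeta^2\rceil)$ further examples. Accept if the empirical correlation is at least $\zeta/2$.

On noise, the outcomes of the predictions are independent fair coins. By Hoeffding's inequality the test accepts with probability at most $e^{-m_1\zeta^2/8}$.

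If $\mathsf{cor}^*_r\ge2\epsilon+\zeta$, then $\langle r,h\rangle\ge\zeta$ with probability at least $3/4$. The test then accepts with probability at least $3/4-e^{-4}>2/3$ overall. So we may take $k=\lfloor m_1\zeta^2/8\rfloor$ and $S=M+O(\log n)$, which gives the stated cost.

It remains to check transparency. The acceptance probability on noise does not depend on $h$, so all bets in the first phase are zero. In the second phase the bet is $h(x)(\Psi^+-\Psi^-)/(\Psi^++\Psi^-)$, where $\Psi^+$ and $\Psi^-$ are the values of $\Psi_t$ after a correct and an incorrect prediction. Each is $2^{-k}$ plus a binomial tail and can be computed exactly. The value $h(x)$ can be estimated by sampling. □

### 3.2 From Refutation to Learning — Proof of Lemma 3.4

Put $\gamma=k/(6m)$ and $\delta_0=\delta-1/(10m)$. The hybrid argument [7] finds a function of correlation about $1/m$, which is worth about $1/m^2$ to a booster. The following claim, proved at the end of this section, controls the norm as well. It makes each stored state worth $\Omega(\gamma)$.

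**Claim 3.5** *Let $\mathsf{cor}^*_r\ge\delta_0$. Choose $t\in[m]$ uniformly, and run the refuter on $t-1$ examples from $r$. Then $\mathbf E[\mathsf{gain}_r(f_{t,\sigma_{t-1}})]\ge\gamma$.*

We boost by relabelling, following Kalai and Kanade [5] and Feldman [6]. Fix the extension to be learned, and let $c$ be an optimal concept for it. Put
$$w(u)=\min(1,\max(0,1-u)),\qquad \varphi(u)=\int_u^\infty w,\qquad \Phi(H)=\mathbf E[\varphi(yH(x))].$$
Then $\Phi\ge0$ and $\Phi(0)=1/2$.

Given a score $H:X\to\mathbb R$, *relabel* an example by keeping $y$ with probability $w(yH(x))$ and otherwise replacing it by a fair coin. Call the resulting extension $r_H$. Since $w$ is 1-Lipschitz,
$$\Phi(H+g)\le\Phi(H)-\langle r_H,g\rangle+\tfrac12\|g\|_2^2. \tag{1}$$
In particular,
$$\Phi(H)-\Phi(H+f/4)\ge\tfrac14\,\mathsf{gain}_{r_H}(f). \tag{2}$$

For $\lambda\ge0$, let $H^\lambda=\mathrm{sign}(H)\max(|H|-\lambda,0)$. Given $\xi\in(0,1)$, the hypothesis $h_H$ is $H/\xi$ clipped to $[-1,1]$. Thus $H^\xi=H-\xi h_H$.

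**Claim 3.6** *If $\Phi(H)\le\Phi(H^\xi)+\xi^2$, then $\langle r_H,c\rangle\ge2(\mathsf{err}(h_H)-\mathsf{err}^*)-3\xi$.*

**Proof:** Write $h=h_H$ and $w=w(yH(x))$. Inequality (1) with $g=-\xi h$ gives $\langle r_H,h\rangle\ge-3\xi/2$.

The product $(1-w)(1-yh)$ vanishes unless $0<yH<\xi$, and in that range it is at most $\xi$. Hence
$$\langle r_H,c\rangle-\langle r_H,h\rangle=\mathbf E[w(1-yh)]-\mathbf E[w(1-yc)]\ge2\,\mathsf{err}(h)-\xi-2\,\mathsf{err}^*.$$
Adding the two inequalities proves the claim. □

**The learner.** Set $\xi=1/(100m)$, $T=\lceil100/\gamma\rceil$ and $H=0$. Perform $T$ rounds of the following steps, always on fresh examples.

1. For each multiple $\lambda$ of $\xi$ in $[0,T]$, estimate $\Phi(H^\lambda)$ to within $\xi^2/2$. Replace $H$ by the $H^\lambda$ with the smallest estimate.
2. Estimate $\mathsf{err}(h_H)$ to within $\xi$, and remember the round with the smallest estimate so far.
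3. Choose $t\in[m]$ uniformly. Run the refuter on $t-1$ relabelled examples, reaching a state $\sigma$. Replace $H$ by $H+f_{t,\sigma}/4$.

Output the hypothesis of the remembered round.

**Correctness.** Suppose first that bets are evaluated exactly. With $\mathrm{poly}(m)$ examples, all estimates are accurate except with probability $0.01$. We may therefore analyse the process in which any inaccurate estimate is replaced by the true value.

We always have $|H|\le T/4$, and $(H^\lambda)^\xi=H^{\lambda+\xi}$. So Step 1 raises $\Phi$ by at most $\xi^2$ and establishes the assumption of Claim 3.6.

Call a round *bad* if $\mathsf{err}(h_H)>\mathsf{err}^*+\delta_0/2+2\xi$ in Step 2. In a bad round, Claim 3.6 gives $\mathsf{cor}^*_{r_H}\ge\delta_0$. By Claim 3.5 and (2), Step 3 and the following Step 1 together lower $\Phi$ by at least $\gamma/4-\xi^2\ge\gamma/5$ in conditional expectation.

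Since $\Phi$ starts at $1/2$ and stays nonnegative, the initial run of bad rounds has expected length at most $2.5/\gamma$. So all $T$ rounds are bad with probability at most $0.025$. Otherwise the output has excess error at most
$$\delta_0/2+4\xi=\delta/2-1/(100m).$$

**Resources.** The score $H$ is stored as at most $T$ triples $(\lambda,t,\sigma)$, each of $O(S)$ bits. The estimates are made one at a time with counters of $O(\log m)$ bits. The memory is therefore $O(mS/k)$.

The learner needs values of $H$ only to toss $\mathrm{poly}(m)$ coins, with biases $w(yH(x))$, $\varphi(yH^\lambda(x))/T$ or $(1+h_H(x))/2$. These biases are $(1/\xi)$-Lipschitz in $H(x)$, and $H(x)$ is 1-Lipschitz in the value of each bet. By transparency, we can efficiently estimate the bets with a small enough $1/\mathrm{poly}(m)$ error that the real and exact learners can be coupled to agree with probability $0.99$. The same estimates change the error of the final hypothesis by at most $1/(200m)$. This proves Lemma 3.4. □

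**Proof of Claim 3.5.** As in [1], we first use continuity. If $\mathsf{cor}^*_r<\delta$, move $r$ linearly towards an optimal concept until its correlation is $\delta$. This changes the extension by at most $1/(20m)$ in total variation. So the refuter accepts $r$ with probability at least $2/3-1/20>0.6$.

Now $\Psi_m\ge1$ on acceptance, $\Psi_m\ge2^{-k}$ always, and $\Psi_0(\sigma_0)\le2^{1-k}$. Hence
$$\mathbf E[\ln\Psi_m(\sigma_m)]-\ln\Psi_0(\sigma_0)\ge(0.6k-1)\ln2\ge k/6. \tag{3}$$

Fix $t$ and $\sigma$, and write $\psi_{t,\sigma}(x,z)=b(x)(1+zf_{t,\sigma}(x))$. Then $\mathbf E_{\mathcal D}[b]=\Psi_{t-1}(\sigma)$. Apply Jensen's inequality twice, and use $\ln(1+u)\le u-u^2/4$ on $(-1,1]$:
$$\mathbf E[\ln\Psi_t(\sigma_t)\mid\sigma_{t-1}=\sigma]\le\mathbf E[\ln b(x)]+\mathbf E[\ln(1+zf_{t,\sigma}(x))]\le\ln\Psi_{t-1}(\sigma)+\mathsf{gain}_r(f_{t,\sigma}).$$
Average over $\sigma$, sum over $t$, and compare with (3). □

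### 3.3 Saving a Logarithm — Proof of Theorem 3.2

Take $k=3$ and put $L=40mS/\log S$. The saving comes from a dichotomy. If the refuter visits only states that are fairly likely under noise, its bets have short descriptions. If it visits a state far more often than under noise, that state reveals a function with much larger gain.

Below, $\mathrm{KL}$ is relative entropy in nats. We use the variational inequality
$$\mathbf E_\pi[Y]\le\mathrm{KL}(\pi\|Q)+\ln\mathbf E_Q[e^Y]. \tag{4}$$

**Claim 3.7** *There is a finite indexed family $\mathcal F$ of functions $X\to[-1,1]$, and a distribution $Q$ on it with all masses at least $2^{-4S-1}$, with the following property. For every $r$ with $\mathsf{cor}^*_r\ge\delta$, some distribution $\pi$ on $\mathcal F$ satisfies*
$$\mathbf E_{f\sim\pi}[\mathsf{gain}_r(f)]\ge\frac{1+\mathrm{KL}(\pi\|Q)}{L}.$$
*Moreover, $Q$ can be sampled with one simulation of the refuter on noise. The values $Q(f)$ and $f(x)$ can be estimated to within $\eta$ with $\mathrm{poly}(2^S,1/\eta)$ simulations.*

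We prove this claim at the end of the section.

**Proof of Theorem 3.2(a).** For weights $a\in\mathbb R_{\ge0}^{\mathcal F}$ of total mass $A$, put $g_a=\sum_fa_ff$ and
$$\rho(a)=\frac14\sum_fa_f\|f\|_2^2+\frac AL\Big(1+\mathrm{KL}\big(\tfrac aA\,\|\,Q\big)\Big),\qquad\rho(0)=0.$$
The function $\rho$ is convex and positively homogeneous. Also $A\le L\rho(a)$, so Cauchy–Schwarz gives $\|g_a\|_2\le2\sqrt L\,\rho(a)$.

*Approximation.* Fix an optimal concept $c$. The expression $\langle r,g_\pi\rangle-\rho(\pi)$ is linear in $r$ and concave in the distribution $\pi$. By Claim 3.7 and the minimax theorem, a single $\pi$ makes it nonnegative for every extension $r$ with $\langle r,c\rangle\ge\delta$.

Linear programming duality then gives $\lambda\ge0$ with
$$\lambda\delta-\|g_\pi-\lambda c\|_1\ge\rho(\pi)>0.$$
So $\lambda>0$, and $a^*=\pi/\lambda$ satisfies
$$\|g_{a^*}-c\|_1+\rho(a^*)\le\delta. \tag{5}$$
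In particular, $a^*$ has mass at most $L$.

*Algorithm.* Draw $N=\lceil400L\ln(20/\zeta)\rceil$ labelled examples. Let $\ell(a)=\mathbf E[\max(0,1-yg_a(x))]$, and let $\hat\ell(a)$ be its empirical version. Find $\hat a$ that minimizes $\hat\ell(a)+\rho(a)/2$ over $\{A\le L\}$ to within $\zeta/2$. Output $g_{\hat a}$ clipped to $[-1,1]$. Its error is at most $\ell(\hat a)/2$.

This is a convex program in $2^{O(S)}$ bounded variables. Its coefficients $f(x_i)$, $\|f\|_2^2$ and $Q(f)$ can be estimated without labels. So it can be solved in the stated time, except with probability $0.01$.

*Generalization.* Put
$$\Delta=\sup_{A\le L}\big[\ell(a)-\hat\ell(a)-\rho(a)/2\big]\ge0,$$
and let $s_1,\dots,s_N$ be independent fair signs. The contraction lemma [12] states that $\mathbf E\sup_a[B(a)+\sum_is_i\phi_i(v_i(a))]\le\mathbf E\sup_a[B(a)+\sum_is_iv_i(a)]$ for any offset $B$ and any 1-Lipschitz functions $\phi_i$. Together with symmetrization, it gives
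$$\mathbf E[\Delta]\le2\,\mathbf E\sup_{A\le L}\Big[\frac1N\sum_is_ig_a(x_i)-\frac{\rho(a)}4\Big]. \tag{6}$$

Define
$$Y_f=\frac1{16}\sum_is_if(x_i)-\frac N{256}\|f\|_2^2,\qquad Z=\ln\mathbf E_{f\sim Q}[e^{Y_f}].$$
Since $\cosh u\le1+u^2$ on $[-1,1]$, we have $\mathbf E[e^Z]\le1$. By (4) with $\pi=a/A$,
$$\frac1N\sum_is_ig_a(x_i)\le\frac1{16}\sum_fa_f\|f\|_2^2+\frac{16A}N\Big(\mathrm{KL}\big(\tfrac aA\,\|\,Q\big)+Z\Big).$$
As $N\ge64L$, the bracket in (6) is at most
$$A\Big(\frac{16Z}N-\frac1{4L}\Big)\le\frac14\max\Big(0,\ Z-\frac N{64L}\Big).$$
Therefore $\mathbf E[\Delta]\le\frac12e^{-N/(64L)}$. By Markov's inequality, $\Delta\le\zeta/2$ with probability at least $0.95$.

The loss of $a^*$ on one example has variance at most $\|g_{a^*}\|_2^2\le4L\rho(a^*)^2$. By Chebyshev's inequality, $\hat\ell(a^*)\le\ell(a^*)+\rho(a^*)/2$ with probability at least $0.96$.

On these events, (5) gives
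$$\ell(\hat a)\le\hat\ell(a^*)+\tfrac12\rho(a^*)+\zeta\le\ell(a^*)+\rho(a^*)+\zeta\le2\,\mathsf{err}^*+\delta+\zeta.$$
The excess error is thus at most $\delta/2+\zeta/2$. The remaining $\zeta/2$ covers the estimation of $g_{\hat a}(x)$ at prediction time. □

**Proof of Theorem 3.2(b).** Let $\mathsf{cor}^*_r\ge\delta$. Claim 3.7 and (4) give $\mathbf E_Q[e^{L\,\mathsf{gain}_r(f)}]\ge e$. Since $e^{1/2}+\sum_{j\ge1}\frac13e^{-j}e^{(j+1)/2}<e$, some integer $j\ge1$ satisfies
$$Q\big[L\,\mathsf{gain}_r(f)\ge j/2\big]\ge e^{-j}/3.$$

Consider a list of $2^{4S+1}$ independent draws from $Q$, and give entry $i$ the *price* $\log(2i)$. The event above also has mass at least $2^{-4S-1}$. So with probability at least $1/2$, it contains an entry with $i\le4e^j$. That entry has price at most $5j$, and hence gain at least $\text{price}/(10L)$.

Use the notation of Section 3.2 with $\xi=\zeta/2$, and let $L'=\lceil40L+\xi^{-2}\rceil$. Start from $H=0$. Each round has its own list, generated from its own part of the tape. The available moves are:

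- replace $H$ by $H^\xi$, at price 1;
- add $f/4$, for a list entry $f$ of price at most $L'$.

Estimate the decrease of $\Phi$ under each move to within $1/(4L')$. Make the first move, if any, whose estimated decrease is at least $\text{price}/(2L')$. Estimation errors are handled as in Section 3.2.

Every move made lowers $\Phi$ by at least $\text{price}/(4L')$. So the total price paid is at most $2L'$.

Call a round bad if it begins with $\mathsf{err}(h_H)>\mathsf{err}^*+\delta/2+\zeta$. In a bad round, either the first move lowers $\Phi$ by more than $\xi^2\ge1/L'$, or Claim 3.6 gives $\mathsf{cor}^*_{r_H}\ge\delta$. The list of the round is independent of $H$. By (2), in both cases a move is made with probability at least $1/2$. Hence the expected number of bad rounds is at most $4L'$.

Stop at the start of a uniformly random round among the first $100L'$, and output $h_H$. That round is bad with probability at most $0.04$. A round takes $O(1+\text{price})$ bits to record, and the counters take $O(L')$ bits. The total is $O(L')=O(mS/\log S)$. □

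**Proof of Claim 3.7.** Set
$$\alpha=\frac2{\log S}\le\frac12,\qquad\theta=1-\alpha,\qquad U=2^{1/\alpha}=\sqrt S,\qquad\kappa=\frac\alpha{2U},\qquad G(u)=\min(u,U)^\theta-1 .$$
We first show that for all $u>0$ and $v\in[-1,1]$,
$$(1+v)u^\theta\le1+v+\theta(u-1)+vG(u)-\kappa G(u)^2. \tag{7}$$

For $u\le U$, this reads $\theta((1+G)^{1/\theta}-1)-G\ge\kappa G^2$. As a function of $G$, the left side vanishes at $0$ together with its derivative. Its second derivative is $(\alpha/\theta)u^{1-2\theta}\ge\alpha/U=2\kappa$, so the inequality holds.

For $u>U$, the left side of (7) has derivative in $u$ at most $2\theta U^{-\alpha}=\theta$. The right side has derivative $\theta$. So (7) holds there too.

*The family.* Let $q_t(\sigma)$ be $2^{-S}$ plus the probability that $\sigma_t=\sigma$ on noise. The family $\mathcal F$ has two parts, each of $Q$-mass $1/2$.

The first part consists of the bets $f_{t,\sigma}$, with masses $q_{t-1}(\sigma)/(4m)$.

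The second part is uniformly weighted and is indexed by the at most $m^22^{2S}\le2^{4S}$ tuples $(t,\sigma,t^*,\sigma^*)$ with $1\le t\le t^*\le m$. For such a tuple, and $i\le t^*$, put
$$\Psi^*_i(\tau)=2^{-S}+\mathbf{Pr}_{\text{noise}}[\sigma_{t^*}=\sigma^*\mid\sigma_i=\tau],$$
$$u(x,z)=\frac{\mathbf E[\Psi^*_t(\sigma_t)\mid\sigma_{t-1}=\sigma,\ \text{example }t\text{ is }(x,z)]}{\Psi^*_{t-1}(\sigma)}.$$
Here conditioning on a state means starting the refuter from that state. The mean of $u$ under noise is 1. The function attached to the tuple is
$$f(x)=2\kappa\big(G(u(x,1))-G(u(x,-1))\big),$$
and $|f|\le2\kappa U\le1$. All denominators are at least $2^{-S}$, so the statements about sampling and estimation follow by simulation.

Now fix $r$ with $\mathsf{cor}^*_r\ge\delta$, and let $p_t$ be the law of $\sigma_t$ under $r$.

*Case 1: $p_t(\sigma)\le2^{2\alpha S}q_t(\sigma)$ for all $t,\sigma$.* Let $\pi$ be the distribution on bets from Claim 3.5. Its expected gain is at least $1/(2m)$. Also
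$$1+\mathrm{KL}(\pi\|Q)\le2\alpha S+3\le5S/\log S,$$
which is enough.

*Case 2: $p_{t^*}(\sigma^*)>2^{2\alpha S}q_{t^*}(\sigma^*)$ for some $t^*,\sigma^*$.* Then $t^*\ge1$. Since $\Psi_0^*(\sigma_0)=q_{t^*}(\sigma^*)\ge2^{-S}$,
$$\mathbf E_r\big[\Psi^*_{t^*}(\sigma_{t^*})^\theta\big]\ge p_{t^*}(\sigma^*)>2^{\alpha S}\,\Psi^*_0(\sigma_0)^\theta .$$
So for some $t\le t^*$ and some state $\sigma$, step $t$ from $\sigma$ multiplies the expectation of $(\Psi^*)^\theta$ by more than $2^{\alpha S/m}$. For this tuple, Jensen's inequality gives
$$\mathbf E_r[u^\theta]\ge2^{\alpha S/m}\ge1+\frac{\alpha S}{2m}.$$

The density of $r$ with respect to noise is $1+zr(x)$. Averaging (7) over noise with $v=zr(x)$ therefore yields
$$\mathbf E_{\text{noise}}\big[zr(x)G(u)-\kappa G(u)^2\big]\ge\frac{\alpha S}{2m}.$$
By the definition of $f$, we have $\langle r,f\rangle=4\kappa\,\mathbf E_{\text{noise}}[zr(x)G(u)]$ and $\|f\|_2^2\le16\kappa^2\,\mathbf E_{\text{noise}}[G(u)^2]$. Hence
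$$\mathsf{gain}_r(f)\ge\frac{2\kappa\alpha S}m=\frac{4\sqrt S}{m\log^2S}.$$

Let $\pi$ be the point mass on $f$. Then $1+\mathrm{KL}(\pi\|Q)\le4S$. The claim follows because $\log^3S\le40\sqrt S$. □

## 4 Lower Bounds in the Realizable Scenario

Vadhan [3] proved a distribution-free, realizable equivalence between learning and refutation. Li, Ren and Zhong [11] extended it to the agnostic case, and Lange and Qiao [10] applied the reduction of [2] to testable learning. To our knowledge, none of these reductions accounts for memory.

Detecting correlation can take far fewer examples than learning [9]. For testing discrete distributions, Diakonikolas, Gouleakis, Kane and Rao [8] showed that savings in examples must be paid for in memory. Theorem 3.2(a) gives such a tradeoff for every concept class.

**Corollary 4.1** *Fix $\zeta>0$. If $(\delta/2+\zeta)$-agnostic learning of $\mathcal C$ on $\mathcal D$ needs $N$ labelled examples even with unlimited time, then every one-pass $\delta$-refuter has $mS/\log S=\Omega(N)$.*

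A collision tester in the style of [8] shows that the bound is tight.

**Theorem 4.2** *Fix $\delta\in(0,1]$ and $\epsilon<1/2$. There is a constant $K$ with the following property. Let $m$ be large, let $K\log m\le S\le m$, and let $n\ge2\log m$. Then some class on the uniform distribution has a $\delta$-refuter with $m$ examples, $S$ bits and time $\mathrm{poly}(n,m)$. Yet every $\epsilon$-agnostic learner for it needs $\Omega(mS/\log S)$ labelled examples, and every one-pass such learner needs $\Omega(mS/\log S)$ bits. This holds even for noiseless labels, with unlimited time and a shared random tape.*

**Proof:** Let $q=\Theta(S/\log S)$ and $B=\Theta(m/q)$ be powers of two, with small enough implied constants. Put $d=Bq^2=\Theta(mS/\log S)$, so that $d\le m^2$. The *address* of $x$ is its first $\log d$ bits. Let $\mathcal C$ consist of all functions of the address, and split the addresses into $B$ blocks of size $q^2$.

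*The refuter.* In one trial, choose a random block and read $16qB$ examples. Record the position within the block and the label of the first $3q$ examples that fall in it. If an address repeats, return the product of the two labels at the first repetition. Otherwise return 0.

By Chebyshev's inequality, at least $3q$ examples fall in the block with probability at least $0.9$. Among $3q$ such examples, an address repeats with probability at least $1-e^{-3}$. So a repetition occurs with probability at least $1/2$, and by symmetry its address is uniform.

Let $\bar r$ be the mean label at a uniform address. Then $\mathsf{cor}_r^*=\mathbf E|\bar r|$. A trial therefore has mean at least $\frac12\mathbf E[\bar r^2]\ge\delta^2/2$ when $\mathsf{cor}^*_r\ge\delta$, and mean 0 on noise. Hence $O(\delta^{-4})$ trials give a refuter. It uses $O(\delta^{-4}qB)\le m$ examples and $O(q\log q+\log m)\le S$ bits.

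*The lower bounds.* Let the target $c$ be uniform in $\mathcal C$. By Hoeffding's inequality, a fixed hypothesis has error at most $\epsilon$ with probability at most $e^{-(1-2\epsilon)^2d/2}$.

Once the tape is fixed, a learner with $M$ bits has at most $2^M$ possible outputs. Once all coins and points are fixed, a learner that sees $N$ labels has at most $2^N$ possible outputs. Success probability $3/4$ therefore forces $M=\Omega(d)$ and $N=\Omega(d)$. □

## 5 Conclusion

The threshold of [1] can be reached in polynomial time with memory proportional to the refuter's number of examples times its memory. For constant accuracy, in the range of Theorem 4.2, this is optimal up to a factor $\log S$. In that range, $\Theta(mS/\log S)$ is the worst-case number of labelled examples, and also the worst-case memory given a shared random tape. Both bounds are attained in time $\mathrm{poly}(n,2^S)$.

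Several tools are borrowed. Claim 3.5 combines the hybrid argument [7] with the logarithmic wealth of Kelly betting [13], and evaluating a state on a random future is the random-playout idea of online learning [14]. The learner of Theorem 3.2(a) is $L_1$-type regression [15] with an entropy penalty, analysed as in [12].

Two questions remain open. Theorem 3.2 gives polynomial time only for $S=O(\log n)$, and we do not know whether $O(mS)$ labelled examples suffice in polynomial time for larger $S$. Our bounds also give no saving for refuters that keep their memory small by making several passes.
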